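\documentclass{amsart}
\begin{document}

\begin{center}
\textbf{\LARGE Asymptotic Risk of Arbitrary Priors\\ and a Fatou Theorem for the Heat Equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract }
\textit{For a smooth prior, the term of order $n^{-2}$ in the risk of the Bayes estimate is an elliptic expression in the prior density. We determine what happens when no smoothness is assumed. In a regular model, at almost every parameter value near which the prior has at least polynomial mass, either the second order risk is unbounded above, or it converges and obeys the elliptic formula, the necessary derivatives existing in a generalized sense. At such values, a lasting gain of larger order than $n^{-2}$ is therefore confined to a null set. This second order form of Le Cam's theorem is false for general estimators. The proof rests on a Fatou theorem for the heat equation which needs only a one-sided bound along vertical lines.}

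\bigskip
\noindent\textbf{1 Introduction}
\medskip

Observations $Y_1,\dots,Y_n$ are independent with density $f(\cdot|x)$, the parameter $x$ lying in a bounded domain $D\subset R^d$. The loss for an estimate $a$ is
\[
K(x,a)=\int f(\cdot|x)\log\{f(\cdot|x)/f(\cdot|a)\}.
\]
A \textit{prior} is any finite nonzero measure $\mu$ on $\bar D$. Its Bayes estimate minimizes the posterior expected loss over $\bar D$, and has risk $R_n(\mu,x)$. As in Hartigan [Ha10], we compare $\mu$ with the uniform prior $U$ through
\begin{equation}
\Gamma_n(x)=n^2[R_n(\mu,x)-R_n(U,x)].
\end{equation}
When $\mu$ has a smooth density $p$, $\Gamma_n$ converges to an elliptic expression in $\sqrt p$, and [Ha10] classifies priors by this limit.

Could a rough prior do better by a whole order of magnitude? It might have dense atoms, dense poles, or structure at every scale. Section 8 shows that rough priors can push the limit below any finite function, and that a prior changing slowly with $n$ can make $\Gamma_n\to-\infty$ almost everywhere. We prove that a fixed prior cannot do this on a set of positive measure, provided it gives polynomial mass to small balls there. In fact an upper bound on $\Gamma_n$ alone forces, almost everywhere, both the differentiability of the prior and the convergence of $\Gamma_n$.

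Le Cam's theorem [LC53] confines first order superefficiency to a null set; see Vovk [Vo09] for its history, and Barron and Hengartner [BH98] for Kullback-Leibler loss. These results do not detect a gain of order $n^{-3/2}$, say. The second order theory of Brown [Br79], Levit [Le82], Hartigan [Ha98], [Ha10] and Komaki [Ko06] works with smooth priors, or with risk bounds uniform on open sets. Wu and Verd\'u [WV11] treat rough priors for a normal mean, but average the risk over the prior.

The analytic tool is Theorem 2. The local Fatou theorems of Carleson [Ca62] for harmonic functions, and of Hattemer [Hat64] for the heat equation, assume a bound throughout a cone or a paraboloid. A bound on the risk at $x$ gives information only on the vertical line above $x$. For harmonic functions such information is not enough, even under a growth restriction (Kahane and Katznelson [KK71]). For the heat equation it is. The closest result known to me is Konyagin's theorem [Kon88] that a trigonometric series cannot tend to $+\infty$ on a set of positive measure, which for polynomially bounded coefficients also follows from Theorem 2. We use an estimate of Donnelly and Fefferman [DF88] from the theory of nodal sets, and the Brownian approach to Fatou theorems of Brossard [Bro78].

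\bigskip
\noindent\textbf{2 When does a prior have an asymptotic risk?}
\medskip

\noindent\textit{Condition A}: The densities $f(\cdot|x)$ are positive and defined for $x$ in a neighbourhood $D'$ of $\bar D$. The model is identifiable, $\log f$ is $C^\infty$ in $x$, the Fisher information $V(x)^{-1}$ is nonsingular, and for every $k$
\[
\int \sup_{x\in D'}f(\cdot|x)\,\Big(1+\sup_{x\in D',\,|\alpha|\le k}|\partial^\alpha\log f(\cdot|x)|\Big)^k<\infty .
\]

Extend $V$ from $\bar D$ to a smooth positive definite function on $R^d$, constant outside a compact set, and rescale $x$ so that $V\le I/2$. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. Given a point $x$, define
\[
m(y,t)=\mu*\phi_{tV(x)}(y),\qquad \dot m=\partial_tm=\tfrac12\sum\nolimits_{ij}V_{ij}(x)\partial_i\partial_jm .
\]
A function $F(y,t)$ has a \textit{parabolic limit} at $x$ if, as $t\to0$, $F(x+\sqrt t\,y,t)$ tends to a finite constant locally uniformly in $y$.

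Let $p$ be the density of the absolutely continuous part of $\mu$. Call $x\in D$ \textit{charged} if $\mu(B(x,r))\ge r^A$ for some $A$ and all small $r$. Almost every point with $p(x)>0$ is charged, and a discrete prior may charge every point. ``Almost every'' refers to Lebesgue measure.

\medskip
\noindent\textbf{Theorem 1}: Under Condition A there is a vector field $\beta$, depending only on the model, such that the following holds for every prior $\mu$, at almost every charged $x$.

(a) If $\limsup\Gamma_n(x)<\infty$, then $p(x)>0$, both $\nabla m$ and $\dot m$ have parabolic limits at $x$, and $\Gamma_n(x)$ has the finite limit
\begin{equation}\label{main}
\lim_{n\to\infty}\Gamma_n(x)=\lim_{t\to0}\Big\{2\sum\nolimits_{ij}V_{ij}\frac{\partial_i\partial_j\sqrt m}{\sqrt m}+\beta\cdot\nabla\log m\Big\}(x,t).
\end{equation}

(b) If $0<\gamma<1$ and $\Gamma_n(x)\le Cn^\gamma$ for all $n$, then $|\Gamma_n(x)|\le n^{\gamma+o(1)}$.

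\medskip
In particular, the charged points at which $\Gamma_n\to-\infty$ form a null set. By (b), a gain of polynomial size at some sample sizes is paid for by a loss with at least the same exponent at others, at the same parameter value. For smooth $p$, (\ref{main}) is the formula of the smooth theory, which [Ha10] writes in divergence form. We shall not need the value of $\beta$. The proof is completed in Section 7.

\bigskip
\noindent\textbf{3 Solutions of nearly one sign cannot decay quickly}
\medskip

A \textit{temperature} is a solution of $2\partial_tF=\sum V_{ij}\partial_i\partial_jF$ with constant $V$. We need two facts from function theory.

\smallskip
(DF) [DF88, Proposition 5.11]. Let $F$ be holomorphic in a fixed ball about the origin of $C^k$ and real at real points, with $|F|\le e^{C\ell}|F(0)|$ and $\ell$ large. Divide a small fixed real cube about the origin into cubes of side comparable to $1/\ell$. For each $\varepsilon>0$, outside a set of measure $\varepsilon$, $F^2$ is within a bounded factor of its average over the cube containing the point. The bound does not depend on $F$ or $\ell$.

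\smallskip
(S) Let $u_j$ be subharmonic and uniformly bounded above on a disc about $0$, with $u_j(0)$ bounded below. Then a subsequence converges, in $L^1_{loc}$ of the real diameter, to a subharmonic $u$ with $u(0)\ge\limsup u_j(0)$ along that subsequence. Moreover $u(0)$ is the limit of the averages of $u$ over $[-r,r]$ as $r\to0$.

To see (S), write $u_j=\int\log|\cdot-a|\,d\nu_j(a)+h_j$ on a smaller disc, where the positive measures $\nu_j$ and the harmonic functions $h_j$ are bounded, and take limits. The map $a\mapsto\log|\cdot-a|$ is continuous into $L^1$ of an interval. The last assertion follows by dominated convergence, since the average of $\log|s-a|$ over $[-r,r]$ is at least $\log|a|-C$.

\medskip
\noindent\textbf{Lemma 1}: Let $\ell=\ell_j\to\infty$. Let $F=F_j(z,s)$ be holomorphic in a fixed ball about the origin of $C^d\times C$ and real at real points, with
\[
|F|\le e^{C\ell},\qquad |F(0,0)|\ge\tfrac14,\qquad 2\ell\,\partial_sF=\sum\nolimits_{ik}V_{ik}\partial_i\partial_kF .
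\]
Let $r$ be small, and let $N$ be a real ball about $0$ of radius at most $r$. Suppose that the measure of $\{F>0\}$ in $N\times[-r,r]$ tends to zero. Then there is no $c>0$ such that $|F|\le e^{-c\ell}$ on $N\times[r/2,r]$ for all large $j$.

\smallskip
\noindent\textbf{Proof}: We first show that
\begin{equation}\label{micro}
\min(0,\ \ell^{-1}\partial_s\log|F|)\to0\quad\mbox{in measure on }N\times[-r,r].
\end{equation}
For a real point $w$, the function $F_w=F(w+\cdot/\ell)/|F(w)|$ is a temperature. Apply (DF) with cubes whose side is a large multiple of $1/\ell$. For each $R$, the norm of $F_w$ in $L^2(B_R)$ is then bounded in measure as a function of $w$. By Fubini's theorem, the volume of $\{F_w>0\}\cap B_R$ tends to zero in measure.

If (\ref{micro}) failed, a diagonal choice of points $w$ would give functions $F_w$ converging, with all derivatives, to a negative temperature $F_\infty$ on $R^{d+1}$ with $\partial_s\log|F_\infty|(0)<0$. But a positive temperature which has existed for time $\tau$ has logarithmic time derivative at least $-d/(2\tau)$ [LY86], and here $\tau$ is arbitrary. This proves (\ref{micro}).

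Suppose now that $c$ exists. The set $\{z\in N:|F(z,0)|\ge e^{-c\ell/2}\}$ has measure bounded away from zero. Otherwise its linear measure would tend to zero on some sequence of lines through $0$, and (S), applied to $\ell^{-1}\log|F|$ on those lines, would give $0\le u(0)\le-c/2$. By (\ref{micro}) we can choose $z_j$ in this set so that $u_j(s)=\ell^{-1}\log|F(z_j,s)|$ satisfies $\min(0,u_j')\to0$ in measure on $[-r,r]$. The limit $u$ in (S) has $u(0)\ge-c/2$, and $u\le-c$ almost everywhere on $[r/2,r]$. We obtain a contradiction by showing that $u'\ge0$ as a distribution.

Reflect the part of $\nu_j$ lying in the upper half plane into the lower one; this does not change $u_j$ on the real axis. On the upper half disc of radius $r$, the function
\[
W_j(\zeta)=2\,\partial u_j/\partial\zeta=\int\frac{d\nu_j(a)}{\zeta-a}+2\,\partial h_j/\partial\zeta
\]
is holomorphic, with $\mathrm{Im}\,W_j\le C-1$ for some $C$. On the diameter, $\mathrm{Re}\,W_j=u_j'$ except at finitely many points. Thus $\arg(W_j-iC)$ is harmonic with values in $(-\pi,0)$, and on the diameter it is at least $-\pi/2-o(1)$ outside a set of vanishing measure.

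Above a compact subinterval, the harmonic measure of the semicircle at $s+ib$ is $O(b)$. The limit $W$ therefore satisfies $\arg(W-iC)\ge-\pi/2-O(b)$, and so
\[
\mathrm{Re}\,W(s+ib)\ge-O(b)\,(1+|W(s+ib)|).
\]
The integral of the right side in $s$ is $O(b\log(1/b))$, and the left side tends to $u'$ as a distribution when $b\to0$. Hence $u'\ge0$.

\bigskip
\noindent\textbf{4 A Fatou theorem along vertical lines}
\medskip

Let $T$ be a finite sum of derivatives of finite signed measures on $R^d$. Put $H^x(y,t)=T*\phi_{tV(x)}(y)$. With the centre $x$ understood, define
\[
\|F\|_{\kappa,t}=\sup_y|F(y,t)|\,e^{-\kappa|y-x|^2/t},\qquad Q_\kappa(x,t)=1+\sup_{s>t}\|H^x\|_{\kappa,s}.
\]

\noindent\textbf{Theorem 2}: Fix $\lambda>1$ and $\kappa_0>0$. Let $G$ be a measurable set such that, for each $x\in G$ and $\eta>0$, there is $C_\eta(x)<\infty$ with
\begin{equation}\label{hyp}
H^x(x,t)\le C_\eta(x)+\eta\,Q_{\kappa_0}(x,\lambda t),\qquad t>0 .
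\end{equation}
Then at almost every $x\in G$, $Q_\kappa(x,0)<\infty$ for all $\kappa>0$, and $H^x$ has a parabolic limit. In particular this holds almost everywhere that $H^x(x,t)$ is bounded above.

\smallskip
\noindent\textbf{Proof}: We may take $G$ bounded and, after discarding a set of small measure, take $C_\eta$ independent of $x$. Fix $\kappa$ small, and in particular so small that $\kappa_0/(\kappa_0-\kappa)<\theta\lambda$ for some $\theta<1$. Let $G'$ be the set of density points $x$ of $G$ at which $S(t)=\|H^x\|_{\kappa,t}$ is unbounded. Steps 1 to 3 concern one such point, which we take to be $x=0$, writing $H=H^0$. Step 4 shows that $G'$ is null.

\smallskip
\textit{Step 1: rescaled limits are nonpositive.} We have $|H|\le C(1+t^{-A})$ for some $A$. Take $B>A+d$, and set
\[
\omega(u)=\min(1,u^B),\qquad q(t)=\sup_sS(s)\,\omega(s/t).
\]
The function $q$ is continuous, and increases to infinity as $t$ decreases to zero. For $t_j\to0$ let $H_j(y,s)=H(\sqrt{t_j}\,y,t_js)/q(t_j)$. Then
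\begin{equation}\label{env}
|H_j(y,s)|\le\max(1,s^{-B})\,e^{\kappa|y|^2/s},
\end{equation}
so subsequences converge locally uniformly to temperatures.

Let $x'=\sqrt{t_j}\,y\in G$ with $|y|\le\log(1/t_j)$, and put $\varepsilon=t_j^{1/4}$. For every $u>0$,
\[
H^{x'}(\cdot,u)=H(\cdot,(1-\varepsilon)u)*\phi_{u\{V(x')-(1-\varepsilon)V(0)\}},
\]
and this kernel equals $\phi_{\varepsilon uV(0)}+O(t_j^{1/5})\phi_{\varepsilon uI}$. After rescaling, $H^{x'}$ therefore differs from $H_j$, at any $(y',s)$, by at most $Ct_j^{1/5}\max(1,s^{-B})e^{\kappa(1+C\varepsilon)|y'|^2/s}$. Also
\[
\sup_{y'}\{\kappa|y'|^2-\kappa_0|y'-y|^2\}=\kappa\kappa_0|y|^2/(\kappa_0-\kappa).
\]
Hence (\ref{hyp}) at $x'$ gives
\begin{equation}\label{sign}
H_j(y,s)\le o(1)\,e^{\theta\kappa|y|^2/s}+Ct_j^{1/5}e^{\kappa|y|^2/s},
\end{equation}
uniformly in these $y$ and locally uniformly in $s>0$. Since $0$ is a density point, every limit of the $H_j$ is nonpositive.

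\smallskip
\textit{Step 2: limits at record times are nonzero.} Suppose $S(t_j)=q(t_j)$. Choose $y_j$ with $|H_j(y_j,1)|\ge\frac12e^{\kappa|y_j|^2}$. We claim that $y_j$ is bounded, so that no limit vanishes identically at time 1.

If not, we may suppose $\ell=|y_j|^2\to\infty$. The bound on $H$ gives $t_j\le Ce^{-\kappa\ell/A}$. Put
\[
F(z,s)=e^{-\kappa\ell}H_j(y_j+\sqrt\ell\,z,\,1+s).
\]
Representing $H_j$ as a convolution from time $1/2$, and using (\ref{env}), shows that $F$ is holomorphic with $|F|\le e^{C\ell}$ for complex $|z|,|s|<1/4$.

By (\ref{sign}), for small $r$ there is $c>0$ such that $F\le e^{-c\ell}$ at all real $|z|,|s|\le r$ for which $\sqrt{t_j}(y_j+\sqrt\ell z)\in G$. As $\ell t_j\to0$, the remaining $z$ have vanishing measure. By (\ref{env}), $|F|$ is exponentially small in $\ell$ for $|z|\le r/10$ and $r/2\le s\le r$, because there $(1+|z|)^2/(1+s)<1$. Thus $F-e^{-c\ell}$ contradicts Lemma 1.

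\smallskip
\textit{Step 3: passage to a common covariance.} For small $t$ the supremum defining $q(t)$ is attained at some $t^*$, and $t^*\to0$ with $t$. Since $\omega(uv)\ge\omega(u)\omega(v)$, we have $q(t^*)=S(t^*)$, so Step 2 applies at $t^*$.

The ratio $t^*/t$ is bounded below. Otherwise a limit taken at the times $t^*$ would satisfy $|H_\infty(0,s)|\le s^{-B}$ for all $s$, whereas a nonzero temperature of one sign is at least of order $s^{-d/2}$ for large $s$. Therefore $q(t)\le q(t^*)\le Cq(t)$.

Let $\tilde H(\cdot,t)=T*\phi_{tI}=H(\cdot,t)*\phi_{t(I-V(0))}$, which does not depend on $x$. By (\ref{env}) we may pass to the limit in this convolution. Steps 1 and 2 give, for each $R$ and $\eta$, positive constants depending on $x$ such that
\begin{align}
\tilde H(y,t)&\le C_{R,\eta}+\eta\,q(t),&&|y-x|\le R\sqrt t,\quad t\le1,\label{up}\\
\tilde H(y,t^*)&\le-c_R\,q(t),&&|y-x|\le R\sqrt{t^*},\quad t\mbox{ small}.\label{down}
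\end{align}

\smallskip
\textit{Step 4: $G'$ is null.} Run a standard Brownian motion $X_s$ from a fixed point $X_1$, with $s$ decreasing from 1 to 0. Then $M_s=\tilde H(X_s,s)$ is a continuous martingale for $s>0$. For large $\Lambda$, let $\tau$ be the first time that $|M_s|=\Lambda$. If there is none, set $\tau=0$ and let $M_\tau$ be the limit of $M_s$.

For an event $\Omega$ determined by time $s>0$, optional stopping shows that $E[M_\tau;\Omega]$ is bounded independently of $\Lambda$. Since $|M_\tau/\Lambda|\le1$, it follows that $M_\tau/\Lambda\to0$ weakly in $L^2$ as $\Lambda\to\infty$.

Now condition on $X_0=x\in G'$, fix $R$, and choose $t$ with $q(t)=2\Lambda/c_R$. If $|X_{t^*}-x|\le R\sqrt{t^*}$, then (\ref{down}) gives $\tau\ge t^*$, so that $q(\tau)=O(\Lambda)$. If also $|X_\tau-x|\le R\sqrt\tau$, then for large $\Lambda$ (\ref{up}) excludes $M_\tau=\Lambda$, leaving $M_\tau=-\Lambda$.

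Let $\pi_R=P(|N(0,I)|>R)$. The first of these two conditions fails with conditional probability tending to $\pi_R$. By the strong Markov property, the second fails with unconditional probability at most $\pi_R$. As $R$ is arbitrary, $M_\tau/\Lambda\to-1$ in probability on $\{X_0\in G'\}$. This event must then have probability zero, and $G'$ is null.

\smallskip
\textit{Step 5: the limit.} This step is classical. Let $F$ be a closed set on which $Q_\kappa(x,0)$ is uniformly bounded. On $\{X_0\in F\}$ the martingale $P(X_0\in F|X_s)$ tends to 1, so eventually $X_s$ is within $\sqrt s$ of $F$. There $M_s$ is bounded, and hence it converges. Given $X_0=x$, its limit is constant by the zero-one law. So for almost every $x\in F$, $\tilde H(x+\sqrt t\,y,t)$ tends to a constant in measure. Every limit of the equicontinuous family $H^x(x+\sqrt t\,y,t)$ has this constant as its convolution with $\phi_{I-V(x)}$, and therefore equals it.

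\bigskip
\noindent\textbf{5 Expanding the risk of a rough prior}
\medskip

Fix $x$, and write $V=V(x)$, $t=\sigma^2=1/n$ and $Z\sim N(0,V)$. For $|\alpha|\ge1$ let
\[
\rho_\alpha(z)=\sigma^{|\alpha|}(\partial^\alpha m/m)(x+\sigma z,t),
\]
and let $g$ be the vector of the $\rho_\alpha$ with $|\alpha|=1$. The second order risk in the normal approximation is
\begin{equation}\label{G0}
\Gamma^0(t)=\frac1tE\big[Z\cdot g+\tfrac12g'Vg\big]=E\Big[\frac{2\dot m}m-\frac{\nabla m'V\nabla m}{2m^2}\Big]=\frac d{dt}E\log m .
\end{equation}
Here $g$ is evaluated at $Z$, and $m$ at $(x+\sqrt t\,Z,t)$. The equalities follow by integration by parts, and make sense for all $t>0$.

\medskip
\noindent\textbf{Lemma 2}: At a charged point,
\begin{equation}\label{exp}
\Gamma_n(x)=\Gamma^0(t)+E[\sigma^{-1}L_1+L_2]+o(1),
\end{equation}
where $L_1,L_2$ are polynomials in $Z$ and the $\rho_\alpha(Z)$. Each term contains some $\rho_\alpha$, and the coefficients do not depend on $\mu$ or $n$.

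\smallskip
\noindent\textbf{Proof}: Write $\tilde O$ for a bound up to powers of $\log n$, and $x+\sigma h$ for a parameter value. Call the measure proportional to $\phi_V(z-h)\,d\mu(x+\sigma h)$ the normal posterior. The $\rho_\alpha(z)$ are its Hermite moments about $z$, so all its moments are polynomials in $z$ and the $\rho_\alpha$. Since $|h|\le1$ has prior mass at least $n^{-C}$,
\begin{equation}\label{rho}
|\rho_\alpha(z)|\le C(\log n+|z|)^{|\alpha|}.
\end{equation}

Let $S$ collect the centred sums $\sigma\sum_i(\partial^\alpha\log f(Y_i|x)-E\,\partial^\alpha\log f)$ for $1\le|\alpha|\le4$, and let $z$ be $V$ times the score part of $S$. Outside an event of probability $O(n^{-3})$, three things hold: $|S|\le C\sqrt{\log n}$; the sample means of the envelopes of the first five derivatives are bounded; and the mean log likelihood is uniformly within a small fixed distance of its expectation. The excluded event does not matter, since the loss is bounded.

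For $|h|\le\log n$, the log likelihood ratio is then
\[
h'V^{-1}z-\tfrac12h'V^{-1}h+\sigma A_1+\sigma^2A_2+\tilde O(\sigma^3),
\]
with $A_1,A_2$ polynomials in $h$ and $S$. For $|h|>\log n$ it is at most $-c\log^2n$, by Taylor's theorem near $x$ and identifiability elsewhere. This region thus has mass smaller than any power of $n$ under both the true and the normal posterior. Expanding the exponential, each true posterior moment is the normal one plus $\sigma P_1+\sigma^2P_2+\tilde O(\sigma^3)$, with $P_1,P_2$ polynomials in $S$ and the $\rho_\alpha(z)$.

The loss is comparable to squared distance on $\bar D$, so the Bayes estimate is $x+\sigma a$ with $a=O(\log n)$. In this range
\[
nK(x+\sigma h,x+\sigma a)=\tfrac12(h-a)'V^{-1}(h-a)+\sigma B_1+\sigma^2B_2+\tilde O(\sigma^3),
\]
with $B_1,B_2$ polynomials in $h$ and $a$, and the expansion may be differentiated in $a$. Solving the stationarity equation by iteration gives
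\[
nK(x,x+\sigma a)=\tfrac12(z+Vg)'V^{-1}(z+Vg)+\sigma P_1+\sigma^2P_2+\tilde O(\sigma^3),
\]
for new polynomials $P_1,P_2$ of the same kind. Their derivatives are also of this kind, because $\partial_i\rho_\alpha=\rho_{\alpha+e_i}-\rho_\alpha\rho_{e_i}$.

Cut the displayed expansion off smoothly where $|S|$ is a large multiple of $\sqrt{\log n}$. By (\ref{rho}), the resulting function $\psi(S)$ has all derivatives $\tilde O(1)$. For smooth functions the Edgeworth expansion needs no Cram\'er condition [GH78]:
\[
E\psi(S)=E(1+\sigma\mathcal D_1+\sigma^2\mathcal D_2)\psi(S_0)+O(\sigma^3\|\psi\|_{C^9}),
\]
where $S_0$ is normal with the covariance of $S$, and $\mathcal D_1,\mathcal D_2$ are fixed differential operators. Remove the cutoff using (\ref{rho}), and take conditional expectations given the $z$ component of $S_0$. Finally subtract the same expansion for $U$, whose $\rho_\alpha$ are negligible.

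\bigskip
\noindent\textbf{6 Replacing the risk by a linear expression}
\medskip

For any constant $\bar m>0$, put $w(z)=m(x+\sigma z,t)/\bar m-1$. Then $\nabla w=(1+w)g$, and
\begin{equation}\label{id}
2\dot m(x,2t)/\bar m-\Gamma^0(t)=t^{-1}E\big[w\,Z\cdot g-\tfrac12g'Vg\big].
\end{equation}
We bound this above by a quantity measured after time $2t$, as (\ref{hyp}) requires. The negative term in (\ref{id}) absorbs the high frequencies, in the manner of G\aa rding's inequality.

\medskip
\noindent\textbf{Lemma 3}: Let $\delta=10^{-3}$. There are $\lambda\in(1,7/6)$ and $\kappa_0\in(0,1/2)$, not depending on $x$, such that at each Lebesgue point of $\mu$ with $p(x)>0$, for small $t$,
\[
2\dot m(x,2t)/m(x,2\lambda t)\le\Gamma^0(t)+Ct^{-1}\big(\sqrt t\,\|\nabla m\|_{\kappa_0,2\lambda t}\big)^{1+\delta}.
\]

\noindent\textbf{Proof}: Change variables so that $x=0$, $V=I$ and $t=1$. Put $\tau=2\lambda$, $\bar m=m(0,\tau)$ and $w(y,s)=m(y,s)/\bar m-1$, with $w(y)=w(y,1)$. Then $w(\cdot,s)$ is the smoothing of a signed measure whose variation on $B_R$ is at most $CR^d$ for $R\ge1$. Let $\varepsilon=e^{-\ell}=\|\nabla m\|_{\kappa_0,\tau}$. By (\ref{id}) it suffices to show
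\begin{equation}\label{gar}
E|Z|^2w^2\le\tfrac14E|g|^2+C\varepsilon^{1+\delta},
\end{equation}
and we may suppose $\ell$ large.

For $v>\tau-1$, consider the windowed Fourier transform
\[
\hat w_{y,v}(\xi)=\int w(y+z)\phi_{vI}(z)e^{-i\xi\cdot z}dz=e^{-v|\xi|^2/2}\,w(y-iv\xi,1+v).
\]
We have $|w(y,\tau)|\le C\varepsilon e^{2\kappa_0|y|^2}$ and $|\phi_{sI}(y+ib)|=\phi_{sI}(y)e^{|b|^2/2s}$. Representing the right side first from time $0$ and then from time $\tau$ gives, for $\kappa_0v\le1/8$,
\[
|\hat w_{y,v}(\xi)|\le C\min\Big\{(1+|y|)^de^{-\frac{v}{2(1+v)}|\xi|^2},\ \varepsilon\,e^{4\kappa_0|y|^2+\frac{v(\tau-1)}{2(1+v-\tau)}|\xi|^2}\Big\}.
\]
Invert at $z=0$, using the first bound for $|\xi|^2>\ell$ and the second otherwise. Choosing $v$ large, and then $\tau-2$ and $\kappa_0$ small, we get
\begin{equation}\label{half}
|w(y)|\le\varepsilon^{1/2-\delta}\qquad\mbox{for }|y|^2\le4\ell .
\end{equation}

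Next take $v=2$ and $y=0$. The function $F=w\sqrt{\phi_I}$ has $|\hat F(\xi)|\le C\varepsilon e^{2|\xi|^2}$, and integration by parts gives $\int|\nabla F|^2\le E|\nabla w|^2+\frac d2Ew^2$. Splitting Plancherel's formula at $|\xi|^2=\ell/8$,
\[
Ew^2\le C\varepsilon^{4/3}+\frac{10}\ell E|\nabla w|^2\le C\varepsilon^{4/3}+\frac{40}\ell E|g|^2 .
\]
The last step uses $|\nabla w|\le2|g|$ on $|y|^2\le4\ell$, which follows from (\ref{half}), and polynomial growth outside.

The region $|Z|^2\le\ell/160$ therefore contributes at most $\frac14E|g|^2+C\ell\varepsilon^{4/3}$ to the left side of (\ref{gar}). By (\ref{half}), the region $\ell/160<|Z|^2\le4\ell$ contributes at most $C\ell^C\varepsilon^{1-2\delta+1/320}$. The rest contributes at most $C\ell^C\varepsilon^2$. Since $1/320>3\delta$, (\ref{gar}) follows.

\bigskip
\noindent\textbf{7 Proof of Theorem 1}
\medskip

Fix $0\le\gamma<1$, and consider the charged Lebesgue points of $\mu$ at which $\Gamma_n\le Cn^\gamma$. It is enough to treat rational $\gamma$. Constants may depend on $x$.

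\smallskip
\textit{The density is positive.} By (\ref{exp}) and (\ref{rho}), $\Gamma^0(t)\le Ct^{-\gamma'}$ at $t=1/n$ for some $\gamma'<1$. The same bound holds between these times, which are $O(t^2)$ apart, because (\ref{rho}) gives $d\Gamma^0/dt=\tilde O(t^{-2})$. By (\ref{G0}), $E\log m$ is bounded below as $t\to0$. By Jensen's inequality $m(x,2t)$ is bounded away from zero, and so $p(x)>0$.

\smallskip
\textit{Two vertical bounds.} At a Lebesgue point with $p(x)>0$, we have $\sqrt t\,\|\nabla m\|_{\kappa,t}\to0$ for every $\kappa>0$. Also $1/m(x+\sigma z,t)\le C_\kappa e^{\kappa|z|^2}$ for $|z|\le\log n$, since balls of radius a small multiple of $\sigma(1+|z|)$ about $x+\sigma z$ have mass comparable to their volume. Larger $z$ are negligible by (\ref{rho}).

For the temperatures used here, convolution from time $t/\lambda'$, with $1<\lambda'\le3/2$ and $\kappa\le1/2$, gives
\begin{equation}\label{der}
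\|\nabla F\|_{\kappa,t}\le Ct^{-1/2}\|F\|_{\kappa/2,\,t/\lambda'} .
\end{equation}
Say that $(P_b)$ holds at $x$ if $\|\nabla m\|_{\kappa,t}=O(t^{-b})$ as $t\to0$ for every $\kappa>0$. Thus $(P_{1/2})$ holds.

Under $(P_b)$, with $0\le b\le1/2$, both $w$ (taking $\bar m=m(x,t)$) and each $\rho_\alpha$ are $O(\sigma t^{-b}e^{\kappa|z|^2})$. Hence (\ref{exp}) and (\ref{id}) give
\begin{equation}\label{lin}
\Gamma_n=\Gamma^0(t)+O(t^{-b})=2\dot m(x,2t)/m(x,t)+O(t^{-2b}).
\end{equation}
Since $\partial_t\dot m(x,t)=O(t^{-2})$, interpolation between the times $2/n$ costs only $O(1)$. So under $(P_b)$, for all $t\le2$,
\begin{equation}\label{v1}
\dot m(x,t)\le Ct^{-\max(\gamma,2b)} .
\end{equation}
Using instead Lemma 3, and the first equality of (\ref{lin}) with $b=1/2$, we get
\begin{equation}\label{v2}
\dot m(x,t)\le Ct^{-\max(\gamma,1/2)}+Ct^{-1}\varepsilon(t)^{1+\delta},
\end{equation}
where $\varepsilon(t)=\sqrt t\,\sup_{\lambda t\le s\le2\lambda t}\|\nabla m\|_{\kappa_0,s}$ tends to zero with $t$.

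\smallskip
\textit{Fractional integrals.} Put $J_0=\dot m$. For $0<a<1$ put
\[
J_a(y,t)=\int_0^\infty s^{a-1}\dot m(y,t+s)\,ds,
\]
so that, by the beta integral,
\begin{equation}\label{inv}
m(y,t)=-c_a\int_0^\infty s^{-a}J_a(y,t+s)\,ds .
\end{equation}
These functions depend on $x$ through $V(x)$. To apply Theorem 2 we use the distributions
\[
T_0=\tfrac12\sum\nolimits_{ij}\partial_i\partial_j(V_{ij}\mu),\qquad T_a=\int\!\!\int_0^\infty s^{a-1}\partial_s\phi_{sV(z)}(\cdot-z)\,ds\,d\mu(z),
\]
which do not depend on $x$ and are of the required form. Write $H_a$ for the corresponding $H^x$. Then $H_0-J_0=N(y,0,t)$ and $H_a-J_a=\int_0^\infty s^{a-1}N(y,s,t)\,ds$, where
\[
N(y,s,t)=\int\partial_s\big[\phi_{sV(z)+tV(x)}-\phi_{(s+t)V(x)}\big](y-z)\,d\mu(z).
\]

Let $u=s+t$, and expand in $z-x$ through $V(z)$. The remainder after the linear term is $O(u^{-1}|z-x|^2\phi_{uI}(y-z))$. Its integral is at most a polynomial in $|y-x|/\sqrt u$. The linear term consists of second derivatives, and $s$ times fourth derivatives, in $y$ of
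\[
\int(z-x)\phi_{uV(x)}(y-z)\,d\mu(z)=(y-x)m(y,u)+uV(x)\nabla m(y,u).
\]
These involve only derivatives of $m$ of positive order. Under $(P_b)$, (\ref{der}) therefore gives $|N|\le C_\kappa u^{-b}e^{\kappa|y-x|^2/u}$ for $u\le2$, while $N=O(1/u)$ for $u\ge2$. Consequently, under $(P_b)$,
\begin{equation}\label{close}
\sup_t\|H_a-J_a\|_{\kappa,t}<\infty\quad\mbox{for all }\kappa>0,\qquad\mbox{if }a>b\mbox{ or }a=b=0 .
\end{equation}

\smallskip
\textit{First application of Theorem 2.} Take $\max(\gamma,1/2)<a<1$. For $t\le1$ write $Q=Q_{\kappa_0/2}(x,\sqrt\lambda\,t)$, formed from $H_a$. By (\ref{inv}), (\ref{der}) and (\ref{close}), $\varepsilon(u)\le CQu^{1-a}$ for $u\ge t$. Given $\eta>0$, we also have $\varepsilon(u)\le\eta$ for all small $u$. So (\ref{v2}) gives
\[
H_a(x,t)\le C_\eta+C\int_0^\infty\frac{s^{a-1}}{t+s}\min\{\eta,\,Q(t+s)^{1-a}\}^{1+\delta}ds\le C_\eta+C\eta^\delta Q .
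\]
For the last bound, estimate the range $s\le t$ directly, and substitute $v=Qs^{1-a}$ in the range $s>t$.

This is (\ref{hyp}). Hence, at almost all of our points, $\|J_a\|_{\kappa,t}$ is bounded for every $\kappa$. By (\ref{inv}) and (\ref{der}), $(P_{a-1/2})$ holds and $\dot m(x,t)=O(t^{-a})$. Now (\ref{lin}) gives $|\Gamma_n|=O(n^a)$, which proves (b) for $\gamma\ge1/2$.

\smallskip
\textit{Second application.} Let $\gamma<a<1/2$. The first application gives $(P_b)$ for every $b>0$; take $2b<a$. By (\ref{v1}) and (\ref{close}), $H_a(x,t)$ is bounded above. So again $\|J_a\|_{\kappa,t}$ is bounded for every $\kappa$, almost everywhere. As before $|\Gamma_n|=O(n^a)$, which completes (b).

Moreover $s^{-a-1/2}$ is now integrable at zero. Differentiating (\ref{inv}) and using dominated convergence, we find that $(P_0)$ holds and that $\nabla m$ has a parabolic limit.

\smallskip
\textit{Third application.} Let $\gamma=0$. By (\ref{v1}) and (\ref{close}) with $a=b=0$, $H_0(x,t)$ is bounded above. Almost everywhere, then, $H_0$ has a parabolic limit and $\|\dot m\|_{\kappa,t}$ is bounded for every $\kappa$.

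Since $\nabla m$ has a parabolic limit, $t^{(|\alpha|-1)/2}\partial^\alpha m$ has parabolic limit zero for $|\alpha|\ge2$. The linear term in $N(y,0,t)$ therefore has a parabolic limit. Its remainder tends to $\frac12p(x)\sum\partial_i\partial_jV_{ij}(x)$, because $x$ is a Lebesgue point. Thus $\dot m=H_0-N$ has a parabolic limit.

\smallskip
\textit{The limiting risk.} Dominated convergence applies in (\ref{G0}) and (\ref{exp}). The limit of $\Gamma^0$ is the limit of the first term in (\ref{main}). The quantity $\sigma^{-1}\rho_\alpha$ tends to $\lim\partial^\alpha\log m$ when $|\alpha|=1$, and to zero otherwise. Hence $EL_2\to0$ and $\sigma^{-1}EL_1\to\beta\cdot\lim\nabla\log m$, where $\beta$ is the expectation of the coefficient vector of $g$ in the part of $L_1$ linear in the $\rho_\alpha$. This proves (a).

\bigskip
\noindent\textbf{8 A prior beating any finite function}
\medskip

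The value $-\infty$ is excluded by Theorem 1, but no finite lower bound can be added.

\medskip
\noindent\textbf{Theorem 3}: Under Condition A, for every finite measurable $\psi$ on $D$ there is a prior density, bounded away from zero and infinity, with $\lim\Gamma_n\le\psi$ almost everywhere. There is also a sequence of estimators for which $n^2[R_n(x)-R_n(U,x)]\to-\infty$ almost everywhere.

\smallskip
\noindent\textbf{Proof}: Choose decreasing open sets $O_j\subset D$, with $O_1=D$ and measures tending to zero, such that $O_j\supset\{1+|\beta|-\psi>j-1\}$. Take $k$ with $2k\,\mathrm{tr}V\ge1$. Tile $O_j$ by cubes. On each cube let $v_j$ be $-k$ times the squared distance to the centre, and let $v_j=0$ outside $O_j$. Make the cubes so small that $|\nabla v_j|\le2^{-j}$ within them and $|v_j(y)|\le2^{-j}\mathrm{dist}(y,O_j^c)^3$. Let $\log p=\sum v_j$.

Almost every $x$ lies in some $O_j\setminus O_{j+1}$, and in the interiors of its $j$ cubes. There $\log p(y)$ is a quadratic plus $O(|y-x|^3)$, so the last paragraph of Section 7 applies. It gives $\lim\Gamma_n\le-j+1+|\beta|\le\psi$.

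Now let $\mu_i$ be such a prior for $\psi=-i-1$. By Egorov's theorem there are increasing $n_i$ such that $\mu_i$ has $\Gamma_n\le-i$ for all $n\ge n_i$, outside a set of measure $2^{-i}$. Use $\mu_i$ for $n_i\le n<n_{i+1}$, and apply the Borel-Cantelli lemma.

\medskip
Thus [Ha10]'s matching of estimators by priors cannot be extended to all estimators merely by allowing rough priors. At almost every point that it charges, any given prior is eventually beaten by the estimators just constructed. The same example explains why Theorem 1 must use the relation between different sample sizes, since at each single sample size these estimators are Bayes.

Condition A holds for regular exponential families on domains whose closure is compact in the parameter space. It also holds for the normal mixture of [Ha10] on bounded domains with closure in the open quadrant. Theorem 1 says nothing about uncharged points, nor about uniformity up to a singular boundary, where the admissibility questions of [Ha10] arise.

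\bigskip
\noindent\textbf{References}
\medskip

{\small\parindent=0pt
[BH98] BARRON, A. and HENGARTNER, N., Information theory and superefficiency, Ann. Statist. 26 (1998), 1800--1825.

[Br79] BROWN, L. D., A heuristic method for determining admissibility of estimators, with applications, Ann. Statist. 7 (1979), 960--994.

[Bro78] BROSSARD, J., Comportement non-tangentiel et comportement brownien des fonctions harmoniques dans un demi-espace, S\'eminaire de Probabilit\'es XII, Springer, 1978, 378--397.

[Ca62] CARLESON, L., On the existence of boundary values for harmonic functions in several variables, Ark. Mat. 4 (1962), 393--399.

[DF88] DONNELLY, H. and FEFFERMAN, C., Nodal sets of eigenfunctions on Riemannian manifolds, Invent. Math. 93 (1988), 161--183.

[GH78] G\"OTZE, F. and HIPP, C., Asymptotic expansions in the central limit theorem under moment conditions, Z. Wahrsch. Verw. Gebiete 42 (1978), 67--87.

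[Ha98] HARTIGAN, J. A., The maximum likelihood prior, Ann. Statist. 26 (1998), 2083--2103.

[Ha10] HARTIGAN, J. A., Asymptotic admissibility of priors and elliptic differential equations, arXiv:1003.1170 (2010).

[Hat64] HATTEMER, J. R., Boundary behavior of temperatures I, Studia Math. 25 (1964), 111--155.

[KK71] KAHANE, J.-P. and KATZNELSON, Y., Sur le comportement radial des fonctions analytiques, C. R. Acad. Sci. Paris 272 (1971), 718--719.

[Ko06] KOMAKI, F., Shrinkage priors for Bayesian prediction, Ann. Statist. 34 (2006), 808--819.

[Kon88] KONYAGIN, S. V., Limits of indeterminacy of trigonometric series, Mat. Zametki 44 (1988), 770--784.

[LC53] LE CAM, L., On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates, Univ. California Publ. Statist. 1 (1953), 277--330.

[Le82] LEVIT, B. YA., Minimax estimation and positive solutions of elliptic equations, Theory Probab. Appl. 27 (1982), 563--586.

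[LY86] LI, P. and YAU, S.-T., On the parabolic kernel of the Schr\"odinger operator, Acta Math. 156 (1986), 153--201.

[Vo09] VOVK, V., Superefficiency from the vantage point of computability, Statist. Sci. 24 (2009), 73--86.

[WV11] WU, Y. and VERD\'U, S., MMSE dimension, IEEE Trans. Inform. Theory 57 (2011), 4857--4879.
}

\end{document}
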